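# How Many Data Blocks Do Response-Aided Score-Matching Representatives Need? Sharp Convergence Rates under Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The response-aided score-matching representative (RASMR) algorithm fits a generalized linear model by repeatedly replacing data blocks with weighted pseudo-observations. For logistic regression with $d\to\infty$ covariates, we determine its best local convergence rate over all partitions into $K$ blocks and all constant learning rates. For $K=e^{Rd}$, the optimal contraction factor tends to $D(R)/(2-D(R))$, where $D$ is the distortion-rate function of the covariates. For normal covariates and subexponential $K$, it is $1-(4+o(1))(\log K)/d$. Among partitions that resolve the linear predictor, the undamped algorithm with normal covariates has a sharp stability threshold at $K=2^{d/2}$. The exponential requirement is caused by the response-aided split. With a different split, the same representatives attain an arbitrarily small contraction factor using $O(d)$ blocks.

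**Keywords:** big data; learning rate; logistic regression; rate-distortion theory; score-matching representative

## 1. Introduction

Representative approaches reduce a massive dataset to one weighted point per data block. The score-matching representative (SMR) of Li and Yang [1] reproduces the score of its block at the current parameter value. The model is refitted on the representatives, and the procedure is repeated. Because residuals of opposite signs cancel, an SMR can lie far outside its block. Zheng, Li and Yang [2] address this with RASMR, which first splits each block according to the responses.

The simulations in [2] (Supplementary Materials, Section S8) contain an observation that the theory there does not explain. RASMR works well with 4 or 7 covariates, but needs a small learning rate with 20 or 100. This raises a question: *how many blocks does RASMR need in order to converge, and how fast can it converge with a given number of blocks?*

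The guarantees in [1,2] concern a fixed dataset whose block diameters tend to zero. Recent work on quantile regression [3] and support vector machines [4] observes that point representatives discard within-block variability, and attaches a covariance matrix to each one. The error bounds there depend on within-block dispersion. To our knowledge, no earlier result gives the necessary number of blocks or the optimal rate.

We answer the question for logistic regression with matching upper and lower bounds. The lower bound on the contraction factor holds for every partition, including those chosen after seeing the responses and the full data estimate.

The main tool is Shannon's rate-distortion theory [5,6]. Several related ideas should also be credited:

- The loss of covariance under conditional averaging is studied in Frobenius norm in [7,8].
- Bounds of order $\log K$ on the trace of the Fisher information of a quantized sample appear in [9].
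- The use of extreme coordinates for low-rate Gaussian compression is developed in [10].

Our problem requires the extreme eigenvalues of a weighted scatter matrix, and the weights depend nonlinearly on both the partition and the responses.

Section 2 describes the iteration, and Section 3 states the main results. Section 4 examines two specific ways of generating blocks. We conclude in Section 5 and give all proofs in Section 6.

## 2. RASMR and Its Contraction Factor

### 2.1. The Representatives

The data are $(\mathbf X_i,y_i)$, $i=1,\dots,N$, with $\mathbf X_i=(1,\mathbf x_i^T)^T\in\mathbb R^{d+1}$ and $y_i\in\{0,1\}$. Let $G(\eta)=e^\eta/(1+e^\eta)$, $w=G'$ and $\eta_i=\mathbf X_i^T\boldsymbol\beta$. Denote the full data maximum likelihood estimate by $\hat{\boldsymbol\beta}$.

Let $I_k$ be an index set of size $n_k$ on which $\eta_i$ has constant sign. Its representative $(n_k,\tilde{\mathbf X}_k,\tilde y_k)$ is defined in [1] by

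$$
\begin{gathered}
\tilde y_k=\frac{\sum_{I_k}\eta_iy_i}{\sum_{I_k}\eta_i},\qquad
[\tilde y_k-G(\tilde\eta_k)]\tilde\eta_k=\frac1{n_k}\sum_{I_k}[y_i-G(\eta_i)]\eta_i,\\
\tilde{\mathbf X}_k=\frac{\sum_{I_k}[y_i-G(\eta_i)]\mathbf X_i}{n_k[\tilde y_k-G(\tilde\eta_k)]},
\end{gathered}\tag{1}
$$

where the root $\tilde\eta_k$ is taken in $[\min_{I_k}\eta_i,\max_{I_k}\eta_i]$. Then $\tilde{\mathbf X}_k^T\boldsymbol\beta=\tilde\eta_k$, and the representative has the same score at $\boldsymbol\beta$ as $I_k$.

Let $F(\boldsymbol\beta)$ be the estimate fitted to the weighted representatives. One iteration with learning rate $\gamma>0$ is

$$T(\boldsymbol\beta)=\boldsymbol\beta+\gamma\,[F(\boldsymbol\beta)-\boldsymbol\beta].$$

The schedule recommended in [2] is constant after ten iterations, so a constant $\gamma$ governs its limiting behavior.

To describe the response-aided split, put

$$\sigma_i=2y_i-1,\qquad m_i=\sigma_i\eta_i,\qquad r(m)=G(-m),\qquad S(m)=m\,r(m).$$

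We call $m_i$ the margin. The residual is $y_i-G(\eta_i)=\sigma_ir(m_i)$. The function $S$ increases strictly up to the root $m_\circ\approx1.278$ of $1+e^{-m}-m=0$, and decreases strictly afterwards.

Given a partition $\mathcal P$ into at most $K$ blocks, RASMR divides each block by the value of $y_i$ and by which of $(-\infty,0]$, $(0,m_\circ]$ and $(m_\circ,\infty)$ contains $m_i$. It then applies (1) to the resulting sub-blocks $I_k$, of which there are at most $6K$.

### 2.2. The Contraction Factor

With $p_k=n_k/N$, define

$$\mathbf H=\frac1N\sum_{i}w(\hat\eta_i)\mathbf X_i\mathbf X_i^T,\qquad \tilde{\mathbf H}(\boldsymbol\beta)=\sum_kp_kw(\tilde\eta_k)\tilde{\mathbf X}_k\tilde{\mathbf X}_k^T,\qquad \tilde{\mathbf H}=\tilde{\mathbf H}(\hat{\boldsymbol\beta}).$$

Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $\mathbf H^{-1}\tilde{\mathbf H}$. The *contraction factor* is

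$$\limsup_{\boldsymbol\beta\to\hat{\boldsymbol\beta}}\frac{\|T(\boldsymbol\beta)-\hat{\boldsymbol\beta}\|_{\mathbf H}}{\|\boldsymbol\beta-\hat{\boldsymbol\beta}\|_{\mathbf H}},\qquad \|\mathbf v\|_{\mathbf H}^2=\mathbf v^T\mathbf H\mathbf v .$$

The linearization below is standard for surrogate iterations; compare [1] and the rate of the EM algorithm [11].

**Lemma 1.** Suppose $\hat{\boldsymbol\beta}$ exists and $\mathbf H$ is positive definite.

(a) If the representatives are bounded and $\tilde{\mathbf H}(\boldsymbol\beta)$ is uniformly positive definite near $\hat{\boldsymbol\beta}$, then
$$T(\boldsymbol\beta)-\hat{\boldsymbol\beta}=[\mathbf I-\gamma\tilde{\mathbf H}(\boldsymbol\beta)^{-1}\mathbf H](\boldsymbol\beta-\hat{\boldsymbol\beta})+O(\|\boldsymbol\beta-\hat{\boldsymbol\beta}\|^2).$$

(b) If $\lambda_->0$ and no fitted margin equals $0$ or $m_\circ$, then the contraction factor of RASMR is
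$$\rho(\mathcal P,\gamma)=\max\{|1-\gamma/\lambda_-|,\ |1-\gamma/\lambda_+|\}.\tag{2}$$
The fixed point $\hat{\boldsymbol\beta}$ is locally attracting if $\rho<1$ and unstable if $\rho>1$.

(c) If the covariates have a joint density and $N\ge2d+2$, then almost surely no fitted margin equals $0$ or $m_\circ$.

If $\lambda_-=0$, the representatives do not identify the parameter, and we set $\rho=\infty$.

## 3. Number of Data Blocks and Rate of Convergence

### 3.1. Assumptions

We assume that the observations are independent and identically distributed, and that the following hold.

- The covariate $\mathbf x_i$ is an invertible affine image of a vector $\mathbf Z_i\in\mathbb R^d$ with independent coordinates from a fixed law $P$. This law has a density, mean 0, variance 1 and a finite eighth moment.
- The response follows the logistic model with true linear predictor $\eta_i^*=\mathbf X_i^T\boldsymbol\beta^*$, where $E(\eta_i^{*2})\le B^2$ for a constant $B$.

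The first condition covers the mzNormal, nzNormal, ueNormal, EXP and BETA designs of [2]. Write $\omega=E\,w(\eta^*)$.

The distortion-rate function $D(R)$ is the infimum of $E(\zeta-\hat\zeta)^2$ over pairs with $\zeta\sim P$ and mutual information at most $R$ nats. We use the following classical facts [5]. The function $D$ is continuous on $(0,\infty)$, and $D(R)\le e^{-2R}$, with equality for the normal law. For $\boldsymbol\zeta\sim P^{L}$ and $R>0$,

$$\frac1L\inf_{\mathcal C\subset\mathbb R^L,\ |\mathcal C|\le e^{LR}}E\operatorname{dist}(\boldsymbol\zeta,\mathcal C)^2\ \ge\ D(R),\tag{3}$$

and the left side tends to $D(R)$ as $L\to\infty$.

Throughout this section, $d\to\infty$, $N\ge Kd^3$, and one of two regimes holds.

- **Exponential regime:** $(\log K)/d\to R\in(0,\infty)$. Put $q=1-D(R)$.
- **Subexponential regime:** $P$ is normal, $K/d\to\infty$ and $(\log K)/d\to0$. Put $q=2(\log K)/d$.

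For normal covariates, $q\sim1-K^{-2/d}$ in both regimes. We abbreviate "with probability tending to one" to w.h.p.

Let $v_k$ be the empirical variance of $\hat\eta_i$ on $I_k$. We call a sequence of partitions *resolving* if $\sum_kp_kv_k\to0$ in probability. This condition concerns one direction only, so it is much weaker than requiring small block diameters. Any partition becomes resolving once it is cut along a grid for $\hat\eta$, whose size may grow arbitrarily slowly. If $\operatorname{Var}(\eta^*)\to0$, every sequence of partitions is resolving.

### 3.2. The Optimal Rate

Let $\kappa=\tilde H_{00}/H_{00}$ be the ratio of the intercept entries of the two information matrices.

**Theorem 1.** (i) For each $\epsilon>0$, w.h.p. every partition into at most $K$ blocks satisfies
$$\lambda_-\le(1+\epsilon)\,q\,\kappa\qquad\text{and}\qquad\lambda_+\ge\kappa .$$

(ii) There are resolving partitions into at most $K$ blocks, constructed without the responses, for which $\lambda_-/q\to1$ and $\lambda_+\to1$ in probability.

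The mechanism behind (i) is simple. After the response-aided split, each representative is a multiple of a convex combination of its data points. Such averages retain at most a fraction $q$ of the covariate variance, but they retain the intercept entirely. No scalar learning rate suits both.

**Theorem 2.** Let $\rho_K^*$ be the infimum of $\rho(\mathcal P,\gamma)$ over all partitions into at most $K$ blocks and all $\gamma>0$. Then
$$\frac{1-\rho_K^*}{1+\rho_K^*}=(1+o_P(1))\,q .$$
In the exponential and subexponential regimes, respectively, this gives
$$\rho_K^*=\frac{D(R)}{2-D(R)}+o_P(1)\qquad\text{and}\qquad\rho_K^*=1-(4+o_P(1))\frac{\log K}{d}.$$

For normal covariates, the first expression is $1/(2K^{2/d}-1)+o_P(1)$. In the subexponential regime, even the best-tuned algorithm needs about $d/(4\log K)$ passes over the data to reduce a worst-case local error by a factor $e$. For the partitions in Theorem 1(ii), the optimal learning rate is asymptotic to $2q/(1+q)$.

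### 3.3. The Stability Threshold for a Given Learning Rate

**Theorem 3.** Fix $\gamma\in(0,2)$.

(i) In the exponential regime, if $D(R)<1-\gamma/2$, then there are resolving partitions into at most $K$ blocks with $\rho(\mathcal P,\gamma)<1$ w.h.p.

(ii) In the exponential regime, if $D(R)>1-\gamma/2$, then every resolving sequence of partitions into at most $K$ blocks has $\rho(\mathcal P,\gamma)>1$ w.h.p.

(iii) In either regime, if $\limsup q/\omega<3\gamma/2$, then w.h.p. $\rho(\mathcal P,\gamma)>1$ for every partition into at most $K$ blocks, whether resolving or not.

For normal covariates, the threshold in (i) and (ii) is, on the exponential scale,

$$K=(1-\gamma/2)^{-d/2},\qquad\text{which is }K=2^{d/2}\text{ when }\gamma=1 .$$

By (iii), exponentially many blocks are then necessary even without the resolving condition.

For $K=1000$, a value used in many simulations of [2], the equation $K=2^{d/2}$ gives $d\approx20$. This is consistent with the behavior reported there, although our theorem is asymptotic.

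## 4. More on Generating Data Blocks

### 4.1. Quantile Splits on a Subset of the Covariates

For many covariates, Section S1 of [2] recommends cutting only a few of them at their quantiles and compensating with the learning rate. The next result shows that no fixed learning rate can compensate as the sample grows.

**Proposition 1.** Fix $d$, $K$, a normal covariate distribution and $\boldsymbol\beta^*$, with $\operatorname{Var}(\eta^*)>0$. Suppose the partition has at most $K$ blocks and is a function of the observed values of a fixed set of at most $d-2$ covariates. Then $\lambda_-\to0$ in probability as $N\to\infty$. Hence $\rho(\mathcal P,\gamma)\to\infty$ in probability for every fixed $\gamma>0$.

The conclusion persists if the data select one of finitely many such rules, as the correlation-based quantile split does.

### 4.2. A Split That Needs Only O(d) Blocks

RASMR separates observations by the sign of the residual. Consider instead separating them by the sign of

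$$(\text{residual})\times\big(\pm W_j+(d-1)^{-1/2}\big),$$

where $W_j$ is a randomly assigned standardized covariate orthogonal to the signal. The residuals in a block then cancel almost completely. The remaining imbalance is chosen so that the division in (1) restores the variance lost by averaging.

**Theorem 4.** Suppose $P$ is normal, $\operatorname{Var}(\eta^*)$ is bounded away from zero, $d\to\infty$ and $N/d^4\to\infty$. For every $\epsilon>0$ there is a constant $C$ with the following property. W.h.p., there is a partition into at most $Cd$ blocks for which the iteration based on (1), with $\gamma=1$ and no further splitting, has contraction factor at most $\epsilon$.

The order $d$ is optimal, because $\tilde{\mathbf H}$ is singular with fewer than $d+1$ representatives. If the response-aided split is applied to these same blocks, the contraction factor rises to at least $1-(4+o_P(1))(\log d)/d$ for every learning rate. This follows from Theorem 2 with $K=\lfloor\min\{N/d^3,\,d\log d\}\rfloor$.

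## 5. Conclusions

Under logistic regression, the best possible rate of RASMR is determined by the distortion-rate function of the covariates. For normal covariates, a rate bounded away from one requires exponentially many blocks with the response-aided split, but only linearly many without it.

These results are local and concern learning rates that are eventually constant. The constructions use the covariate distribution and $\boldsymbol\beta^*$, so they establish what is attainable and are not ready-made algorithms. Theorem 2 is sharp over all partitions. For a prescribed learning rate, the exact threshold in Theorem 3 is established only among resolving partitions.

## 6. Proofs and Relevant Lemmas

The eigenvalues $\lambda_\pm$, the ratio $\kappa$ and the linear predictors are invariant under affine changes of the covariates. We therefore take $\mathbf x_i=\mathbf Z_i$, so that $E\mathbf X\mathbf X^T=\mathbf I$ and $\|\boldsymbol\beta^*\|\le B$.

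Write $w^*=w(\eta^*)$, $\mathbf H_0=E[w^*\mathbf X\mathbf X^T]$, $\mathbf v^{\otimes2}=\mathbf v\mathbf v^T$ and $\|t\|_N^2=N^{-1}\sum_it_i^2$. Matrix norms are operator norms unless marked $F$ for Frobenius.

**Proof of Lemma 1:** (a) The normalized representative log-likelihood is concave and has bounded third derivatives. Its Hessian at $\boldsymbol\beta$ is $-\tilde{\mathbf H}(\boldsymbol\beta)$. By score matching, its gradient there is
$$\mathbf s=-\mathbf H(\boldsymbol\beta-\hat{\boldsymbol\beta})+O(\|\boldsymbol\beta-\hat{\boldsymbol\beta}\|^2).$$
Its maximizer is therefore $\boldsymbol\beta+\tilde{\mathbf H}(\boldsymbol\beta)^{-1}\mathbf s+O(\|\mathbf s\|^2)$.

(b) Near $\hat{\boldsymbol\beta}$, the sub-blocks are constant and $S'\neq0$ on the range of each one's margins. So the representatives and $T$ are smooth. The Jacobian $\mathbf I-\gamma\tilde{\mathbf H}^{-1}\mathbf H$ is self-adjoint for the $\mathbf H$ inner product, so its norm and spectral radius both equal (2). The stability claims follow by linearization.

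(c) Fix the responses. The covariate configurations for which $\hat{\boldsymbol\beta}=(\hat\beta_0,\mathbf b)$ exists with $\mathbf H\succ0$ form an open set, on which $\hat{\boldsymbol\beta}$ is smooth. Discard the null set on which the two class means coincide or $d+1$ points lie on a hyperplane. Then $\mathbf b\ne0$, and there are indices $j,l\neq1$ with $y_j=y_l$ and $m_j\ne m_l$.

Put $\mathbf u=(u_0,\mathbf u')=(N\mathbf H)^{-1}\mathbf X_1$. Differentiating the score equation gives
$$\nabla_{\mathbf x_j}\hat\eta_1=\sigma_jr(m_j)\mathbf u'-w(m_j)(\mathbf u^T\mathbf X_j)\mathbf b .$$
If this vanishes, then $\mathbf u'=t\mathbf b$ for some $t$, and $u_0-t\hat\beta_0=t\sigma_j(1+e^{-m_j}-m_j)$. The last bracket is strictly monotone in $m_j$. Vanishing for both $j$ and $l$ would thus force $t=0$ and $\mathbf u=0$, which is impossible. Hence the level sets of $\hat\eta_1$ are null, and the same holds for every index. $\square$

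### 6.1. Preliminary Lemmas

Call a random vector $\mathbf Y\in\mathbb R^{d+1}$ *regular* if $\sup_{\|\mathbf v\|=1}E(\mathbf v^T\mathbf Y)^8$ is bounded as $d\to\infty$. Rosenthal's inequality shows that $\mathbf X$ is regular. Sums, orthogonal projections and conditional expectations preserve regularity. Note that $N/d^4\to\infty$ in Theorems 1–4.

**Lemma 2.** Suppose $N/d^4\to\infty$. Let $(\mathbf Y_i,b_i)$ be independent copies of $(\mathbf Y,b)$, with $\mathbf Y$ regular and $|b|\le1$.

(a) $\|N^{-1}\sum b_i\mathbf Y_i^{\otimes2}-E[b\mathbf Y^{\otimes2}]\|=O_P(d/\sqrt N)$.

(b) There is a constant $C$ such that, w.h.p., $\|N^{-1}\sum t_i\mathbf Y_i^{\otimes2}\|\le C\|t\|_N$ for all $t\in\mathbb R^N$.

(c) $\mathbf H_0\succeq c_0\mathbf I$ for a constant $c_0>0$. The estimate $\hat{\boldsymbol\beta}$ exists w.h.p., and both $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|$ and $\|\hat\eta-\eta^*\|_N$ are $O_P(\sqrt{d/N})$. Moreover, $\max_i|\hat\eta_i-\eta_i^*|$ and $\|\mathbf H-\mathbf H_0\|$ are $o_P(1)$.

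**Proof of Lemma 2:** Regularity gives $E\|\mathbf Y\|^8=O(d^4)$. The expected squared Frobenius norm in (a) is thus $O(d^2/N)$.

Likewise, the expected squared Frobenius error of the empirical fourth moment tensor is $O(d^4/N)$. So $\sup_{\|\mathbf v\|=1}N^{-1}\sum(\mathbf v^T\mathbf Y_i)^4$ is bounded w.h.p., and (b) follows by the Cauchy–Schwarz inequality.

For a unit vector $\mathbf v$, we have
$$\mathbf v^T\mathbf H_0\mathbf v\ge w(M)\big\{1-[E(\mathbf v^T\mathbf X)^4]^{1/2}B/M\big\}.$$
A large fixed $M$ gives $c_0$. By (a) and (b), the normalized information at $\boldsymbol\beta$ differs from $\mathbf H_0$ by $O_P(1)\|\boldsymbol\beta-\boldsymbol\beta^*\|+o_P(1)$, uniformly in $\boldsymbol\beta$. The normalized score at $\boldsymbol\beta^*$ has mean squared norm at most $(d+1)/N$. Concavity now gives the claims about $\hat{\boldsymbol\beta}$, $\|\hat\eta-\eta^*\|_N$ and $\mathbf H$.

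Finally, $\max_i\|\mathbf X_i\|=O_P(N^{1/8}d^{1/2})$. Hence $\max_i|\hat\eta_i-\eta_i^*|=O_P(dN^{-3/8})=o_P(1)$. $\square$

In particular, $\|\hat\eta\|_N\le B+1$ w.h.p. From now on, margins and sub-blocks are evaluated at $\hat{\boldsymbol\beta}$. Let $k(i)$ index the sub-block containing $i$. Put $r_i=r(m_i)$, $w_i=w(m_i)$ and $\tilde m_k=\sigma_i\tilde\eta_k$ for $i\in I_k$, and let $\bar r_k$ be the mean of $r_i$ on $I_k$. By (1), $S(\tilde m_k)$ is the mean of $S(m_i)$ on $I_k$. Define

$$\mathbf c_k=\frac{\sum_{I_k}r_i\mathbf X_i}{\sum_{I_k}r_i}=(1,\mathbf z_k^T)^T,\qquad\psi_k=e^{\tilde m_k}\bar r_k^{\,2},\qquad a_i=e^{\tilde m_k}\bar r_k\,r_i\quad(i\in I_k).$$

Then $\psi_k$ is the mean of $a_i$ on $I_k$. Since $\tilde{\mathbf X}_k=\bar r_k\mathbf c_k/r(\tilde m_k)$ and $w(m)=e^mr(m)^2$,

$$\tilde{\mathbf H}=\sum_kp_k\psi_k\mathbf c_k^{\otimes2}=\frac1N\sum_ia_i\mathbf c_{k(i)}^{\otimes2}\preceq\frac1N\sum_ia_i\mathbf X_i^{\otimes2}.\tag{4}$$

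We also need a lower bound. Suppose that, within each sub-block, $b_i\ge0$ is proportional to $r_i$ and $\mathbf U_i$ is constant. Then

$$\frac1N\sum_ib_i\mathbf c_{k(i)}^{\otimes2}\succeq\frac1N\sum_ib_i\big[\mathbf X_i^{\otimes2}-(\mathbf X_i-\mathbf U_i)^{\otimes2}\big],\tag{5}$$

because the difference equals $N^{-1}\sum b_i(\mathbf c_{k(i)}-\mathbf U_i)^{\otimes2}$.

**Lemma 3.** (a) Every sub-block satisfies $\psi_k\le1/3$ and $n_k^{-1}\sum_{I_k}a_i^2\le2$.

(b) There is $c_1>0$ such that, w.h.p., $\tilde H_{00}\ge c_1$ for all partitions.

(c) For resolving partitions, $\|a-w\|_N\to0$, $\kappa\to1$ and $\lambda_+\to1$ in probability.

**Proof of Lemma 3:** (a) For $m<m_\circ$, the derivative $dr/dS=-1/(1+e^{-m}-m)$ decreases while $S$ increases. So $r$ is a concave function of $S$ there. On a sub-block with margins at most $m_\circ$, Jensen's inequality gives $\bar r_k\le r(\tilde m_k)$. Hence $\psi_k\le w(\tilde m_k)\le1/4$ and $a_i\le1$.

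On a sub-block with margins above $m_\circ$, we have $\bar r_k\le S(\tilde m_k)/m_\circ$. Also $m^2w(m)=[(m/2)/\cosh(m/2)]^2\le1/2$. Therefore
$$\psi_k\le\tilde m_k^2w(\tilde m_k)/m_\circ^2<1/3\qquad\text{and}\qquad a_i\le\tilde m_k .$$
The mean of $a_i^2$ is then at most $\tilde m_k\psi_k\le\tilde m_k^3e^{-\tilde m_k}<2$.

(b) Suppose the mean of $|m_i|$ on $I_k$ is at most $M$. Markov's inequality gives $\bar r_k\ge r(2M)/2$. If $\tilde m_k<0$, then $|\tilde m_k|/2\le|S(\tilde m_k)|\le M$. Thus $\psi_k\ge e^{-2M}r(2M)^2/4$. For $M=2(B+1)$, such sub-blocks contain at least half of the data whenever $\|\hat\eta\|_N\le B+1$.

(c) Consider a sub-block with $v_k\le\delta^2$ whose mean margin satisfies $|\bar m_k|\le M$. Since $S$ and $r$ are Lipschitz, both $S(\tilde m_k)-S(\bar m_k)$ and $\bar r_k-r(\bar m_k)$ are $O(\delta)$. The points $\tilde m_k$ and $\bar m_k$ lie in the same one of three closed intervals, and $S$ is continuous and strictly monotone on each. So $\tilde m_k-\bar m_k\to0$ uniformly as $\delta\to0$ with $M$ fixed. Since
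$$a_i-w_i=r_i\,[e^{\tilde m_k}\bar r_k-G(m_i)],$$
the mean square of $a_i-w_i$ on such sub-blocks also tends to zero uniformly.

The other sub-blocks contain a fraction at most $\|\hat\eta\|_N^2/M^2+\sum p_kv_k/\delta^2$ of the data. On each of them, the mean square is at most 3 by (a). Letting $d\to\infty$, then $\delta\to0$, then $M\to\infty$ proves $\|a-w\|_N\to0$, and hence $\kappa\to1$.

By (4) and Lemma 2, $\lambda_+\le1+o_P(1)$. Since $\kappa$ is a generalized Rayleigh quotient, $\lambda_+\ge\kappa$. $\square$

### 6.2. The Bound for All Partitions

**Lemma 4.** In either regime, fix $\epsilon>0$ and put $\tau=(1+\epsilon)dq$. Then
$$\Xi:=\sup_{\mathbf u_1,\dots,\mathbf u_{6K}}\frac1N\sum_i\max_k\big[(\mathbf u_k^T\mathbf Z_i)_+^2-\tau\big]_+^2=o_P(\tau^2),$$
where the supremum is over unit vectors.

**Proof of Lemma 4:** When $\|\mathbf Z\|^2>2d$, we have $\|\mathbf Z\|^4\le4(\|\mathbf Z\|^2-d)^4/d^2$, and the right side has bounded expectation. Such observations therefore contribute $O_P(1)$ to $\Xi$. Since $\tau\to\infty$, we may restrict attention to $\|\mathbf Z_i\|^2\le2d$.

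Let $\pi(t)=\sup\Pr(\max_k\mathbf u_k^T\mathbf Z>t)$, with the supremum over fixed $6K$-tuples. For large $d$, the unit sphere has a $(2d)^{-1/2}$-net with at most $d^d$ points. A binomial variable with mean at most $\mu$ exceeds $2\mu+x$ with probability at most $e^{-x}$. Take $x=7Kd\log d$, apply a union bound over tuples from the net, and use $N\ge Kd^3$. For any deterministic $t=t_d$, w.h.p. all tuples satisfy

$$\frac1N\#\Big\{i:\|\mathbf Z_i\|^2\le2d,\ \max_k\mathbf u_k^T\mathbf Z_i>t+1\Big\}\le2\pi(t)+\frac{7\log d}{d^2}.\tag{6}$$

*Case (i): the subexponential regime.* Here $\pi(t)\le6Ke^{-t^2/2}$. For $t_1=\sqrt\tau-1$, we get $\pi(t_1)\to0$. For $t_2=\sqrt{6\log K}$, we get $\pi(t_2)\le6/d^2$. Applying (6) at both levels yields
$$\Xi\le(t_2+1)^4\,o_P(1)+4d^2\,O_P(d^{-2}\log d)+O_P(1)=o_P(\log^2K).$$

*Case (ii): the exponential regime.* Now $\tau$ has order $d$, so by (6) it suffices to show $\pi(t)\to0$ for $t=\sqrt\tau-1$. Let $\mathcal C=\{t\mathbf u_k\}$. On the event $\max_k\mathbf u_k^T\mathbf Z>t$,
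$$\operatorname{dist}(\mathbf Z,\mathcal C)^2\le\|\mathbf Z\|^2-t^2=d\,[D(R)-\epsilon q+o_P(1)].$$
The strong converse of source coding [6] shows that this has vanishing probability. We include a proof that is uniform in $\mathcal C$.

Clip all coordinates of $\mathbf Z$ and $\mathcal C$ to $[-M,M]$, obtaining $\mathbf Z'$ and $\mathcal C'$. Then $f=\operatorname{dist}(\mathbf Z',\mathcal C')^2\le\operatorname{dist}(\mathbf Z,\mathcal C)^2$. By (3) and Minkowski's inequality,
$$(Ef)^{1/2}\ge\big[d\,D(d^{-1}\log(6K))\big]^{1/2}-\big(E\|\mathbf Z-\mathbf Z'\|^2\big)^{1/2}.$$
Thus $Ef\ge d[D(R)-\epsilon q/2]$ for a large fixed $M$ and all large $d$. Changing one coordinate changes $f$ by at most $4M^2$, so the Efron–Stein inequality gives $\operatorname{Var}f\le8M^4d$. Chebyshev's inequality completes the proof. $\square$

**Proof of Theorem 1(i):** We have already noted that $\lambda_+\ge\kappa$. Choose unit vectors with $\mathbf u_k^T\mathbf z_k=\|\mathbf z_k\|$. By Jensen's inequality, the Cauchy–Schwarz inequality and Lemma 3(a),
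$$\sum_kp_k\psi_k\|\mathbf z_k\|^2\le\frac1N\sum_ia_i(\mathbf u_{k(i)}^T\mathbf Z_i)_+^2\le\tau\tilde H_{00}+\sqrt{2\Xi}.$$
Lemmas 3(b) and 4 now give $\operatorname{tr}\tilde{\mathbf H}\le(1+o_P(1))\tau\tilde H_{00}$, uniformly over partitions.

Since $E\big|\|\mathbf X\|^2/d-1\big|\to0$, we also have $\operatorname{tr}\mathbf H=(1+o_P(1))\,dH_{00}$. Therefore
$$\lambda_-\le\frac{\operatorname{tr}\tilde{\mathbf H}}{\operatorname{tr}\mathbf H}\le(1+\epsilon+o_P(1))\,q\kappa .$$
As $\epsilon$ is arbitrary, the claim follows. $\square$

### 6.3. Partitions That Attain the Bound

For $0<h\le1$, let $[t]_h$ denote $t$ rounded toward zero to the grid $h\mathbb Z\cap[-1/h,1/h]$. It takes at most $3h^{-2}$ values, and
$$|t-[t]_h|\le\min\{|t|,\ h(1+t^2)\}.$$
We call its bounded level sets *inner cells*.

**Proof of Theorem 1(ii):** It suffices to construct, for each fixed $\epsilon>0$, resolving partitions with $\lambda_-\ge(1-C\epsilon)q$ w.h.p., where $C$ does not depend on $\epsilon$. We then let $\epsilon\to0$ slowly and apply part (i) and Lemma 3(c).

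*Case (i): the exponential regime.* Write $D=D(R)$.

*Step 1: a quantizer with small error in every direction.* Choose $R'<R''<R$ with $D(R')<D+\epsilon$. By the convergence in (3), for large $L$ there is a partition of $\mathbb R^L$ into at most $e^{LR'}$ cells with mean squared error at most $L(D+\epsilon)$.

Refine it by the value of $[\mathbf 1^T\boldsymbol\zeta/\sqrt L]_h$. The fourth moment of $\mathbf 1^T\boldsymbol\zeta/\sqrt L$ is bounded in $L$. So we can choose $h$, independently of $L$, to make the mean squared rounding error at most $\epsilon$. The covariance matrix $\boldsymbol\Gamma$ of $\boldsymbol\zeta-E(\boldsymbol\zeta\mid\text{cell})$ then satisfies
$$\operatorname{tr}\boldsymbol\Gamma\le L(D+\epsilon),\qquad\mathbf 1^T\boldsymbol\Gamma\mathbf 1\le L\epsilon .$$
The average of $\boldsymbol\Gamma$ over coordinate permutations has eigenvalue at most $\epsilon$ along $\mathbf 1$, and at most $(D+\epsilon)L/(L-1)$ on $\mathbf 1^\perp$. Fix $L$ so large that this average is at most $(D+2\epsilon)\mathbf I$ and there are at most $e^{LR''}$ cells.

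Give each observation an independent uniform permutation $\varpi$ of $L$ symbols. Divide $\mathbf Z$ into segments of length $L$, permute each segment by $\varpi$, and record its cell. For the fewer than $L$ remaining coordinates, record $[Z_j]_h$. Let $Q$ be this record together with $\varpi$, and put $\mathbf e=\mathbf X-E(\mathbf X\mid Q)$.

Then $\mathbf e$ is regular and $E\mathbf e^{\otimes2}\preceq(D+2\epsilon)\mathbf I$. Given $\varpi$, its segments are independent and centered.

*Step 2: the weights affect only boundedly many directions.* Define
$$\mathbf M_1=E[(w^*-\omega)\mathbf e^{\otimes2}],\qquad\mathbf M_2=E[(w^*-\omega)\mathbf X^{\otimes2}]=\mathbf H_0-\omega\mathbf I .$$
For a symmetric matrix $\mathbf A$, expand $\mathbf e^T\mathbf A\mathbf e$ over unordered pairs of segments. Given $\varpi$, distinct terms are uncorrelated, so $\operatorname{Var}(\mathbf e^T\mathbf A\mathbf e\mid\varpi)\le C_L\|\mathbf A\|_F^2$. Because $\varpi$ is independent of $w^*$,
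$$\|\mathbf M_1\|_F^2=E\operatorname{Cov}(w^*,\mathbf e^T\mathbf M_1\mathbf e\mid\varpi)\le C_L^{1/2}\|\mathbf M_1\|_F .$$
Hence $\|\mathbf M_1\|_F$ is bounded in $d$. The same argument bounds $\|\mathbf M_2\|_F$, since the intercept only adds a constant and a linear term to the quadratic form.

Let $\boldsymbol\Pi$ project onto the span of $\boldsymbol\beta^*$ and of all eigenvectors of $\mathbf M_1$ or $\mathbf M_2$ whose eigenvalues exceed $\epsilon$ in modulus. Its rank is bounded in $d$.

*Step 3: the partition.* Round the coordinates of $\boldsymbol\Pi\mathbf X$ in an orthonormal basis of that span, using mesh $1/d$. Let $\boldsymbol\Delta$ be the rounding error. It is regular, and $E\|\boldsymbol\Delta\|^2\to0$. Put
$$\mathbf U=(\mathbf I-\boldsymbol\Pi)E(\mathbf X\mid Q)+(\boldsymbol\Pi\mathbf X-\boldsymbol\Delta),\qquad\text{so that}\qquad\mathbf X-\mathbf U=(\mathbf I-\boldsymbol\Pi)\mathbf e+\boldsymbol\Delta .$$
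Take the level sets of $\mathbf U_i$ as blocks. For large $d$, there are at most $e^{dR''}d^{O(1)}\le K$ of them. They are resolving by Lemma 2(c), since $\eta^*-\mathbf U^T\boldsymbol\beta^*=\boldsymbol\Delta^T\boldsymbol\beta^*$.

For a unit vector $\mathbf v$, put $\mathbf v'=(\mathbf I-\boldsymbol\Pi)\mathbf v$. Then $\|\mathbf M_j\mathbf v'\|\le\epsilon$ for $j=1,2$. Uniformly in $\mathbf v$,
$$E\big[w^*\{\mathbf v^T(\mathbf X-\mathbf U)\}^2\big]\le\omega(D+2\epsilon)\|\mathbf v'\|^2+\epsilon+o(1),$$
$$\mathbf v^T\mathbf H_0\mathbf v\ge\mathbf v'^T\mathbf H_0(\mathbf v'+2\boldsymbol\Pi\mathbf v)\ge\omega\|\mathbf v'\|^2-2\epsilon .$$
Together these give $E[w^*(\mathbf X-\mathbf U)^{\otimes2}]\preceq D\mathbf H_0+(5\epsilon+o(1))\mathbf I$.

Now apply (5) with $b_i=a_i$. Lemmas 2 and 3(c) allow us to replace $a_i$ by $w_i^*$ on the right side, and then the averages by expectations. We obtain
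$$\tilde{\mathbf H}\succeq q\mathbf H_0-(5\epsilon+o_P(1))\mathbf I .$$
Thus $\lambda_-\ge q-5\epsilon/c_0-o_P(1)$, as required.

*Case (ii): the subexponential regime.* Rotate the covariates so that $\mathbf X=(1,Z_1,\mathbf W^T)^T$ and $\eta^*$ depends only on $Z_1$. With $n=d-1$, the vector $\mathbf W\sim N_n(0,\mathbf I)$ is independent of $(Z_1,y)$. The matrix $\mathbf H_0$ is block diagonal, with a $2\times2$ block followed by $\omega\mathbf I_n$.

*Step 1: the quantizer.* Record the position $J$ and the sign of the coordinate of $\mathbf W$ with the largest modulus. Take $\ell$ disjoint windows of length $L$ that follow $J$ cyclically. In each window, record the position and the sign of the coordinate with the largest modulus. This record $Q$ has $2n(2L)^\ell$ values.

Let $\boldsymbol\mu=E(\mathbf W\mid Q)$. The rule commutes with sign changes and cyclic shifts, so $E\boldsymbol\mu^{\otimes2}=q'\mathbf I_n$ for some $q'\le1$. Let $\xi_0=|W_J|$, and let $\xi_1$ be the largest modulus in the first window. All the window maxima have the same law, so Jensen's inequality gives
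$$nq'\ge(E\xi_0)^2+\ell\,(E\xi_1)^2 .$$

We have $(E\xi_0)^2\sim2\log n$. Also, $J=1$ implies that $|W_1|$ is the largest modulus outside the first window, so
$$\Pr(\xi_1\le t)=n\Pr\Big(J=1,\ \max_{2\le j\le L+1}|W_j|\le t\Big)\le\frac n{n-L}\Pr(|W_1|\le t)^L .$$
For $t^2=(2-\epsilon)\log(2L)$, the last power tends to zero as $L\to\infty$. We may therefore fix $L$ such that $(E\xi_1)^2\ge(2-2\epsilon)\log(2L)$ for all $n\ge2L$. For large $d$, it follows that
$$nq'\ge(2-2\epsilon)\log[2n(2L)^\ell].$$

Set $h^{-2}=\min\{K/(6d),\log d\}$, so that $h\to0$. Let $\ell\ge0$ be maximal subject to $6nh^{-2}(2L)^\ell\le K$. The windows fit because $\ell L=O(\log K)=o(d)$. Moreover, $\log[2n(2L)^\ell]\sim\log K$, so $q'\ge(1-2\epsilon)q$ for large $d$.

*Step 2: the partition.* Put $\mathbf U=(1,[Z_1]_h,\boldsymbol\mu^T)^T$ and $\check\eta_i=\mathbf U_i^T\boldsymbol\beta^*$. Take the level sets of $\mathbf U_i$ as blocks. There are at most $K$ of them, and they are resolving because $E(\eta^*-\check\eta)^2\to0$.

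Since $q\to0$, we need a multiplicative comparison of weights. Let $b_i=G(\sigma_i\check\eta_i)r_i$ if $Z_{i1}$ lies in an inner cell, and $b_i=0$ otherwise. On inner cells,
$$|\hat\eta_i-\check\eta_i|\le\delta:=Bh+\max_j|\hat\eta_j-\eta^*_j|=o_P(1).$$
The function $\log r$ is 1-Lipschitz, and $\tilde m_k$ lies between the extreme margins of $I_k$. Hence $a_i\ge e^{-2\delta}b_i$ for all $i$.

Define $b_i^*$ like $b_i$, with $r(\sigma_i\eta_i^*)$ in place of $r_i$. Then $b^*$ is a function of $(Z_1,y)$, $E(b^*-w^*)^2\to0$, and $\|b-b^*\|_N=O_P(\sqrt{d/N})$. By (4), (5) and Lemma 2,
$$e^{2\delta}\tilde{\mathbf H}\succeq E\big[b^*\{\mathbf X^{\otimes2}-(\mathbf X-\mathbf U)^{\otimes2}\}\big]-O_P(d/\sqrt N)\,\mathbf I .$$

The error term is $o_P(1/d)=o_P(q)$. By independence, the expectation is block diagonal. Its first block differs from that of $\mathbf H_0$ by $o(1)$, and its second block is $(Eb^*)q'\mathbf I_n$. So $\lambda_-\ge(1-o_P(1))q'$, as required. $\square$

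**Proof of Theorem 2:** If $\lambda_->0$, the minimum of (2) over $\gamma$ is $(\lambda_+-\lambda_-)/(\lambda_++\lambda_-)$. It is attained at $\gamma=2\lambda_-\lambda_+/(\lambda_-+\lambda_+)$. Hence, w.h.p.,
$$\frac{1-\rho_K^*}{1+\rho_K^*}=\max_{\mathcal P}\frac{\lambda_-}{\lambda_+}.$$
By the two parts of Theorem 1, this equals $(1+o_P(1))q$. $\square$

**Proof of Theorem 3:** By (2), $\rho<1$ if $\lambda_->\gamma/2$, and $\rho>1$ if $\lambda_-<\gamma/2$. Part (i) follows from Theorem 1(ii). Part (ii) follows from Theorem 1(i) and Lemma 3(c).

For part (iii), Lemma 3(a) gives $\kappa\le1/(3H_{00})$ for every partition. Since $H_{00}=\omega+o_P(1)$, Theorem 1(i) gives $\lambda_-<\gamma/2$ for all partitions w.h.p. $\square$

### 6.4. The Two Specific Splits

**Proof of Proposition 1:** Choose a unit vector $\mathbf v$ with zero intercept coordinate such that $W=\mathbf v^T\mathbf X$ is uncorrelated with $\eta^*$ and with the covariates used for the cuts. These are at most $d-1$ linear conditions. By normality, the $W_i$ are independent of the partition, the $\eta_i^*$ and the responses.

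Let $t_k=N^{-1}\sum_{I_k}r_iW_i$. If the sub-blocks and residuals were computed at $\boldsymbol\beta^*$, then $t_k$ would have conditional mean zero and variance at most $1/N$. When $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|\le\delta$, using $\hat{\boldsymbol\beta}$ instead changes $t_k$ by at most
$$\frac1N\sum_i|W_i|\Big(\delta\|\mathbf X_i\|+\mathbb 1\big\{\operatorname{dist}(\sigma_i\eta_i^*,\{0,m_\circ\})\le\delta\|\mathbf X_i\|\big\}\Big).$$
The expectation of this bound tends to zero with $\delta$, because $\eta^*$ has a density. Thus $\max_k|t_k|\to0$ in probability.

Now $\mathbf v^T\tilde{\mathbf H}\mathbf v=\sum_kp_k\psi_k\,[t_k/(p_k\bar r_k)]^2$, a sum of at most $6K$ terms. If $p_k\ge\delta$, then $\bar r_k$ is bounded below w.h.p., as in the proof of Lemma 3(b), and the term tends to zero. If $p_k<\delta$, the term is at most
$$N^{-1}\sum_{I_k}a_iW_i^2\le\sqrt{2\delta}\,\|W^2\|_N .$$
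Hence $\mathbf v^T\tilde{\mathbf H}\mathbf v\to0$, whereas $\mathbf v^T\mathbf H\mathbf v\to\omega>0$. $\square$

**Proof of Theorem 4:** Use the coordinates $\mathbf X=(1,Z_1,\mathbf W^T)^T$ from the subexponential case, with $n=d-1$, and fix a small $h>0$.

*Step 1: the partition.* Call an inner cell $A$ of $Z_1$ *ordinary* if $|\eta^*|\ge\sqrt h$ throughout it. Since $\operatorname{Var}(\eta^*)$ is bounded below, the total probability of the other cells tends to zero with $h$, uniformly in $d$. Pool their observations, and divide the pool into its at most six RASMR sub-blocks at $\hat{\boldsymbol\beta}$. By (4) and Lemmas 2(b) and 3(a), their contribution to $\tilde{\mathbf H}$ has arbitrarily small norm w.h.p. when $h$ is small.

Give each remaining observation an independent uniform label $(j,\theta)\in\{1,\dots,n\}\times\{-1,1\}$, and put $\chi=\operatorname{sgn}(\theta W_j+n^{-1/2})$. Form blocks according to the cell $A$, the label $(j,\theta)$ and the sign $\sigma\chi$. In total there are at most $12h^{-2}n+6$ blocks.

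*Step 2: the block scores.* Let $\mathbf s_k=N^{-1}\sum_{I_k}[y_i-G(\hat\eta_i)]\mathbf X_i$ for the block $k=(A,j,\theta,\pm)$. Direct calculation gives
$$E\big[\{y-G(\eta^*)\}\mathbb 1\{\sigma\chi=\pm1\}\mid\mathbf X,j,\theta\big]=\pm\,w^*\chi .$$
Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Given the label,
$$E\chi=\alpha:=2\Phi(n^{-1/2})-1,\qquad E(\chi W_j)=2\theta\phi(n^{-1/2}).$$
Put $\omega_A=E(w^*\mathbb 1_A)$, $z_A=E(w^*Z_1\mathbb 1_A)/\omega_A$ and $\varsigma=2\phi(n^{-1/2})/\alpha$. Note that $\varsigma\sim\sqrt n$. With $\mathbf e_j$ the $j$th coordinate vector of $\mathbb R^n$, the expected block score at $\boldsymbol\beta^*$ is
$$\pm\frac{\alpha\,\omega_A}{2n}\,\mathbf g_k,\qquad\mathbf g_k=(1,\ z_A,\ \theta\varsigma\,\mathbf e_j^T)^T .$$

The mean squared sampling errors at $\boldsymbol\beta^*$ sum over all blocks to at most $(d+1)/N$. By Lemma 2, replacing $\boldsymbol\beta^*$ with $\hat{\boldsymbol\beta}$ changes every block score by $O_P(\sqrt{d/N})$, uniformly. For fixed $h$, the prefactor has order $d^{-3/2}$. Hence
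$$\mathbf s_k=\pm\frac{\alpha\,\omega_A}{2n}(\mathbf g_k+\boldsymbol\varepsilon_k),\qquad\max_k\|\boldsymbol\varepsilon_k\|=O_P(d^2/\sqrt N)=o_P(1).$$

*Step 3: the representatives.* The number $\eta_A=\mathbf g_k^T\boldsymbol\beta^*$ is a value of $\eta^*$ on $A$, so $|\eta_A|\ge\sqrt h$. Uniformly in $k$, we have $\hat{\boldsymbol\beta}^T(\mathbf g_k+\boldsymbol\varepsilon_k)=\eta_A+o_P(1)$.

Every $\hat\eta_i$ in the block, and hence every admissible root $\tilde\eta_k$, is within $2Bh+o_P(1)$ of $\eta_A$. In particular, the $\hat\eta_i$ have constant sign. Equation (1) gives $\tilde{\mathbf X}_k=\tilde\eta_k\mathbf s_k/(\hat{\boldsymbol\beta}^T\mathbf s_k)$. Using also that $\log w$ is 1-Lipschitz, we obtain
$$\tilde{\mathbf X}_k=\big(1+O(\sqrt h)+o_P(1)\big)(\mathbf g_k+\boldsymbol\varepsilon_k),\qquad w(\tilde\eta_k)=\big(1+O(h)+o_P(1)\big)\frac{\omega_A}{\Pr(A)} .$$

The two blocks with the same $(A,j,\theta)$ share the vector $\mathbf g_k$. By Chebyshev's inequality and a union bound, their combined proportion is $(1+o_P(1))\Pr(A)/(2n)$, uniformly. Minkowski's inequality shows that the $\boldsymbol\varepsilon_k$ change $\tilde{\mathbf H}$ by $o_P(1)$. So the contribution of the ordinary blocks to $\tilde{\mathbf H}$ is within $O(\sqrt h)+o_P(1)$ of
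$$\sum_A\frac{\omega_A}{2n}\sum_{j,\theta}\mathbf g_k^{\otimes2}=\sum_A\omega_A\operatorname{diag}\left\{\begin{pmatrix}1&z_A\\z_A&z_A^2\end{pmatrix},\ \frac{\varsigma^2}{n}\mathbf I_n\right\}.$$
This matrix is arbitrarily close to $\mathbf H_0$ when $h$ is small and $d$ is large.

We can therefore fix $h$ such that, w.h.p., $\|\mathbf I-\tilde{\mathbf H}^{-1}\mathbf H\|_{\mathbf H}\le\epsilon/2$ for every choice of roots. The block scores and the ranges of the $\eta_i$ are continuous in $\boldsymbol\beta$. So the representatives remain bounded near $\hat{\boldsymbol\beta}$, and the same norm is at most $\epsilon$ there. Lemma 1(a) completes the proof. $\square$
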